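# FIRST: Minimax Accuracy Projection from Ratio-Stratified Rollouts for Offline RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning with verifiable rewards (RLVR) learns from a fixed log of correct and incorrect responses. For a group of $N$ responses with correct fraction $q$, the APEX analysis bounds the accuracy gap on one logged prompt at order $1/[Nq(1-q)]$, assuming fast-rate and calibration conditions. We determine the minimax accuracy gap on new prompts without these conditions. Suppose that each of $n$ prompts has $k\ge1$ correct and $m\ge0$ incorrect responses, the verifier class has VC dimension $d\ge2$, and reference accuracy is at least $p$, where $p\le1/3$. For small failure probability $\delta$, the minimax gap is, up to universal constants,

$$
\min\left\{1,\ \frac{d+\log(1/\delta)}{n}+\min\left\{\frac{d\log(e+n/d)}{nk},\ \frac{d+\log(1/\delta)}{nmp}\right\}\right\}.
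$$

Our learner FIRST (First-hit Indices from Reference STreams) attains this rate in total variation to the reference policy conditioned on correctness. The lower bound applies to every learner. At fixed confidence, the evidence supplied by the two labels therefore adds, and omitting all incorrect responses costs at most a logarithmic factor. We also prove a bound for APEX itself that stays finite at both $q=0$ and $q=1$.

## 1 Introduction

RLVR improves a language model using an automatic check of its answers. In offline RLVR, responses are sampled from a reference policy and checked once, and all later training uses this log. The designer of the log chooses how many prompts to include and how many correct and incorrect responses to keep for each. The statistical question is what each of these resources is worth.

The APEX paper (Anonymous, 2026) takes the learning target to be the reference policy conditioned on correctness, which it calls the accuracy projection. Its Theorem 4.3 bounds the accuracy gap on a logged prompt by

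$$
1-\pi_{\hat\theta}^+(x)\lesssim\frac{d_{\rm eff}+\log(1/\delta)}{Nq(1-q)}. \tag{1}
$$

The proof assumes local curvature and calibration, and no lower bound is given. The bound diverges for one-label groups. It also does not improve with the number of prompts or cover new ones, although the accompanying experiments use thousands of prompts and $N\le8$. Related work on demonstrations and optimal PAC learning is discussed in Appx. A.

We keep the same target and the same ratio-stratified groups, and find the optimal rate across prompts. At fixed confidence, with $n\ge d$, it is

$$
\frac dn\left(1+\frac{1}{N\left[\,q/\log(e+n/d)+(1-q)\,p\,\right]}\right). \tag{2}
$$

A correct response contributes $1/\log(e+n/d)$ units of evidence, and an incorrect response contributes $p$ units. Once a group holds one unit, only more prompts can improve the order of the error.

FIRST attains this rate in two stages. It estimates the correct set on each logged prompt. It then draws fresh reference responses and learns to predict the position of the first correct one. This position can be read from the estimated sets without further verifier calls, and predicting it reproduces rejection sampling.

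There are three contributions. ***First***, we remove the factor $q(1-q)$ from the guarantee for APEX itself, and show why a different learner is needed across prompts (Sec. 2). ***Second***, we prove recovery bounds on logged prompts and a transfer theorem that carries them to new prompts at constant-factor cost (Secs. 3 and 4). ***Third***, we prove a lower bound that matches the resulting rate simultaneously in $n,k,m,p,d$ and $\delta$ (Sec. 4). The results concern sample complexity, and we report no experiments.

## 2 From One Logged Prompt to New Prompts

Comparing rollout compositions requires a sampling model and a benchmark that does not depend on a particular loss. We define both and then examine APEX in this model.

### 2.1 Ratio-Stratified Rollouts

Prompts and responses lie in countable sets $\mathcal X$ and $\mathcal Y$. The reference policy $\mu_x=\pi_{\rm ref}(\cdot\mid x)$ is known. A verifier $h$ specifies a correct set $h(x)\subseteq\mathcal Y$ for each prompt. The true verifier $h^\star$ belongs to a known class $\mathcal H$ whose VC dimension on $\mathcal X\times\mathcal Y$ is at most $d$, where $d\ge1$. The accuracy projection is

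$$
\pi^\star(\cdot\mid x)=\mu_x(\cdot\mid h^\star(x)).
$$

Policy realizability, as assumed for APEX, supplies such a class. If $\pi^\star\in\Pi$, the sets $\{\pi/\pi_{\rm ref}\ge1\}$ for $\pi\in\Pi$ include the verifier on reference support. Their VC dimension is at most $\log_2|\Pi|$ and at most the pseudo-dimension of the density ratios.

The log contains $n$ independent groups. Each has a prompt $x_i\sim\mathcal D$, where $\mathcal D$ is unknown, followed by independent responses:

- $k=Nq$ correct responses from $\mu_{x_i}(\cdot\mid h^\star(x_i))$;
- $m=N(1-q)$ incorrect responses from $\mu_{x_i}(\cdot\mid h^\star(x_i)^c)$.

This is the law of reference groups retained for having a prescribed composition, with $\mathcal D$ the distribution of retained prompts. We call $(\mathcal D,h^\star)$ *admissible* if, on the support of $\mathcal D$, the reference accuracy $\mu_x(h^\star(x))$ is at least a known $p>0$, and is below one when $m\ge1$.

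For a policy $\pi$, write $\pi^+(x)=\pi(h^\star(x)\mid x)$ and

$$
\operatorname{gap}(\pi)=\mathbb E_{x\sim\mathcal D}[1-\pi^+(x)],\qquad
\operatorname{TV}(\pi)=\mathbb E_{x\sim\mathcal D}\,d_{\rm TV}\big(\pi(\cdot\mid x),\pi^\star(\cdot\mid x)\big).
$$

Then $\operatorname{gap}(\pi)\le\operatorname{TV}(\pi)$. The *minimax gap* $\mathcal E(n,k,m,p,d,\delta)$ is the infimum of all $\varepsilon$ with the following property: every reference policy and every such class admit a possibly randomized learner with $\Pr[\operatorname{gap}(\hat\pi)>\varepsilon]\le\delta$ for all admissible pairs.

Throughout, $\delta\le1/3$, $L=\log(1/\delta)$ and $\Lambda=\log(e+n/d)$. We set $1/0=\infty$. In our results, $\lesssim$ and $\asymp$ hide only universal constants.

### 2.2 APEX Does Not Require a Balanced Group

On one prompt, APEX minimizes the following loss over density ratios $v=\pi/\pi_{\rm ref}$:

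$$
\sum_{y\text{ correct}}\log\big(1+e^{-c}v(y)^{-\beta}\big)+\sum_{y\text{ incorrect}}\log\big(1+e^{c}v(y)^{\beta}\big). \tag{3}
$$

The sums run over the logged responses, and $c=\beta\log(qe^{1/\beta}+(1-q)e^{-1/\beta})\in[-1,1]$. Because policies are normalized, either sum can detect misplaced mass (proof in Appx. B.1).

**Proposition 2.1 (Additive Evidence for APEX).** *Fix a prompt and $\beta\in(0,1]$. Let $\Pi$ contain $\pi^\star$ and have density ratios at most $B$. Suppose these ratios have a $1/N$-net in supremum norm consisting of at most $e^{d_{\rm eff}}$ members of the class. For every composition, including $q\in\{0,1\}$, with probability at least $1-\delta$ every minimizer $\hat\pi$ of (3) satisfies*

$$
1-\hat\pi^+(x)\le\frac{d_{\rm eff}+L+2}{N\,[\,q+(1-q)/(4B)\,]}.
$$

The effective dimension in (1) is left unspecified there. Here it is a covering entropy, at most $\log|\Pi|$ for a finite class. The proposition needs no curvature or calibration assumption.

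### 2.3 Fitting a Projection Can Fail on New Prompts

Across prompts, realizability does not make optimization over the class sufficient. The next example adapts the Cantor class of Daniely & Shalev-Shwartz (2014) (proof in Appx. B.1).

**Proposition 2.2 (Failure of Projection Learners).** *For every $n,k,m$, there are a floor $p>0$, a reference policy and a class of VC dimension one with the following property. Every learner that returns $x\mapsto\mu_x(\cdot\mid h(x))$ for some $h\in\mathcal H$ has expected gap at least $1/6$ on some admissible pair.*

This includes APEX over the class of these projections. The learner of the next section has gap $O(\log n/n)$ on the same example at fixed confidence, for every $k\ge1$.

## 3 FIRST: First-Hit Indices from Reference Streams

A *stream* is a tuple $z=(x,y_1,\dots,y_T)$. Its *first-hit label* under a verifier $h$ is

$$
\tau_h(z)=\min\{t:y_t\in h(x)\},
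$$

with value $T+1$ if no response is correct. In an infinite stream of independent reference responses, the first correct response has law $\pi^\star(\cdot\mid x)$. The cost of predicting its position does not grow with $T$. This fact is a special case of results of Li (2026), and we include a direct proof in Appx. B.2.

**Lemma 3.1 (First-Hit Prediction).** *For every $T$, there is a deterministic prediction rule, independent of the order of its training examples, that makes at most $d$ leave-one-out mistakes on every finite list of streams labeled by some $h\in\mathcal H$.*

Given $M\ge4$ labeled streams, let $f_S$ be this rule trained on the indices $S\subseteq[M]$. Put $r=\lfloor M/4\rfloor$. Let $\mathsf S_M$ be the distribution that picks a size uniformly from $\{r,\dots,2r-1\}$ and then a uniform subset of that size. The predictor $\operatorname{Vote}$ returns the most likely value of $f_S(z)$ under $S\sim\mathsf S_M$.

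The log does not contain first-hit labels, so we construct them from estimates $\hat A_i$ of the sets $h^\star(x_i)$. From now on $k\ge1$. We use one of two set estimators.

**Mixed estimator.** Suppose $m\ge1$. Treat the $M=nN$ logged responses as streams of length one, so that label $1$ means correct. For group $i$, choose a uniform correct index $a$ and a uniform incorrect index $a'$ from that group. Draw $S\sim\mathsf S_M$ conditioned on $a,a'\notin S$, and set

$$
\hat A_i=\Big\{y:\Pr_{a,a',S}[f_S(x_i,y)=1]\ge\tfrac12\Big\}.
$$

If $M<4$, return $\mathcal Y$.

**Correct-only estimator.** Let $\mathcal V\subseteq\mathcal H$ consist of the verifiers that accept every logged correct response. Define

$$
\operatorname{miss}(h,h')=\sum_{i=1}^n\frac{\mu_{x_i}(h(x_i)\setminus h'(x_i))}{\mu_{x_i}(h(x_i))},\qquad
\Gamma=8\big(d\log(e+2enk/d)+L\big).
$$

Choose $\hat h\in\mathcal V$ with $\sup_{h'\in\mathcal V}\operatorname{miss}(\hat h,h')\le\Gamma/k$, and set $\hat A_i=\hat h(x_i)$. If there is no such verifier, return $\mathcal Y$.

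We measure the error of either estimator by the Jaccard distances

$$
J_i=\frac{\mu_{x_i}(\hat A_i\,\triangle\, h^\star(x_i))}{\mu_{x_i}(\hat A_i\cup h^\star(x_i))}.
$$

As in min-wise hashing (Broder, 1997), $J_i$ bounds the probability that the two sets give different first-hit labels. Alg. 1 takes as input a bound $\Delta$ on $\sum_iJ_i$.

**Algorithm 1 (FIRST).** Set $n_0=\lfloor n/4\rfloor$, $b=\lceil2(\Delta+L)\rceil$, $R=\lceil2^bL\rceil$ and $T=\lceil p^{-1}\log n\rceil$. If $n_0<\max\{4,b\}$, return the reference policy.

*Stage I: Stream construction*

1. Use $3n_0$ groups as a training pool and another $n_0$ for validation.
2. Run the set estimator separately on these two parts.
3. For each group, draw a fresh reference stream $z_i$ of length $T$ at $x_i$. Label it by its first hit in $\hat A_i$.

*Stage II: Index learning*

4. Draw $R$ independent uniform $n_0$-subsets of the pool. Train $\operatorname{Vote}$ on each.
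5. Let $\hat g$ be a resulting predictor with the fewest validation mistakes.
6. Return the policy that, at $x$, draws a reference stream $z$ and outputs $y_{\min\{\hat g(z),T\}}$.

## 4 Minimax Accuracy Gap and Ratio Efficiency

The analysis follows the two stages. We begin with the total error on the logged prompts, which need not be random or distinct (proof in Appx. B.3).

**Theorem 4.1 (Recovery on Logged Prompts).** *Fix $x_1,\dots,x_n$ in the support of an admissible $\mathcal D$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $m\ge1$, the mixed estimator satisfies $\sum_iJ_i\le256(d+L)\max\{1/k,\,1/(mp)\}$.*

*(b) The correct-only estimator satisfies $\sum_iJ_i\le16\big(d\log(e+2enk/d)+L\big)/k$.*

Conditioning the reference on $\hat A_i$ gives a policy within total variation $J_i$ of $\pi^\star(\cdot\mid x_i)$. For $n=1$ and constant $p$, part (a) therefore gives the order in (1) from VC dimension alone. For larger $n$, the same quantity bounds the *sum* of the errors over all prompts. The next theorem converts this sum into a guarantee on new prompts (proof in Appx. B.4).

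**Theorem 4.2 (Transfer to New Prompts).** *Suppose that, on every fixed list of at most $n$ prompts from the support of $\mathcal D$, a set estimator has $\sum_iJ_i\le\Delta$ with probability at least $1-\delta$. Then FIRST satisfies, with probability at least $1-8\delta$,*

$$
\operatorname{TV}(\hat\pi)\lesssim\frac{d+\Delta+L}{n}.
$$

The transfer introduces no factor depending on $p$, $T$ or $\log n$. This is what allows the final rate to be tight (proof in Appx. B.4 and B.5).

**Theorem 4.3 (Minimax Accuracy Gap).** *For $n,k\ge1$ and $m\ge0$, define*

$$
\varepsilon_\star=\min\left\{1,\ \frac{d+L}{n}+\min\left\{\frac{d\Lambda}{nk},\ \frac{d+L}{nmp}\right\}\right\}.
$$

*(a) With a suitable choice of set estimator and parameters, FIRST satisfies $\operatorname{gap}(\hat\pi)\le\operatorname{TV}(\hat\pi)\lesssim\varepsilon_\star$ with probability at least $1-\delta$ on every admissible pair.*

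*(b) If $d\ge2$, $p\le1/3$ and $\delta\le10^{-5}$, then*

$$
\mathcal E(n,k,m,p,d,\delta)\asymp\varepsilon_\star.
$$

*The lower bound needs only three possible responses.*

The term $(d+L)/n$ is the cost of unseen prompts. The other term is the cost of observing each logged prompt through finitely many responses. The upper bound holds in total variation and the lower bound holds for accuracy. In the worst case, recovering the whole projection is thus no harder than producing one correct response.

**Corollary 4.4 (Optimal Use of a Group).** *Under the conditions of Theorem 4.3(b), with $\delta=10^{-5}$ and $n\ge d$,*

$$
\mathcal E\asymp\frac dn\left(1+\frac1{k/\Lambda+mp}\right).
$$

*Consequently, $\mathcal E\asymp d/n$ exactly when $k\gtrsim\Lambda$ or $m\gtrsim1/p$. The smallest group size achieving this order is $\Theta(\min\{\Lambda,1/p\})$.*

At fixed $N$, the evidence $k/\Lambda+mp$ is affine in $q$. A balanced group collects at least half of the largest possible evidence, so the APEX recommendation $q=1/2$ is safe up to constants. Balance is not necessary, however. If $p\Lambda\le1$, all-correct groups are optimal in order. If $p\Lambda\ge1$, so are groups with a single correct response.

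Mixing can still give an unbounded improvement. For constant $p$, one correct and one incorrect response per prompt give gap $\Theta(d/n)$. Two correct responses give $\Theta(d\Lambda/n)$.

## 5 Conclusion

For ratio-stratified offline RLVR, the minimax accuracy gap is governed by the additive evidence $k/\Lambda+mp$. FIRST attains the optimal rate, including its dependence on confidence, and recovers the accuracy projection in total variation. The learner is not computationally efficient: it uses exact reference probabilities, combinatorial prediction rules and $T$ reference draws per answer. We leave open whether an efficient learner attains the rate for useful classes, and what the minimax gap on new prompts is when $k=0$.

## A Related Work

**Offline RLVR and demonstrations.** The target and the stratified sampling model come from APEX (Anonymous, 2026), and BOLT (Shu et al., 2026) studies the finite-temperature target. For finite policy classes, likelihood methods achieve a gap of order $\log|\Pi|/n$ from correct demonstrations (Foster et al., 2024). Proposition 2.1 adapts the usual likelihood-ratio argument to the APEX loss. Joshi et al. (2026) obtain order $\log|\mathcal H|/n$ for finite reward classes and arbitrary correct demonstrators. Our result permits infinite classes, uses reference-generated responses, and determines the value of each additional label.

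**Learning with several correct answers.** Hanneke et al. (2026a) characterize learnability from sufficiently large labeled slates of unfiltered reference responses. Their learners also select an index at test time. Hanneke et al. (2026b) characterize learnability from full sets, bandit feedback or one demonstration when the number of correct answers is bounded. Theorem 4.3 instead gives a rate up to constants for prescribed numbers of correct and incorrect responses, with no bound on the size of a correct set.

**Optimal PAC learning and truncation.** Lemma 3.1 combines one-inclusion prediction (Haussler et al., 1994), the basis counting of Pabbaraju (2026), and the tree argument of Li (2026). Lemma B.1 adapts the two-martingale argument of Aden-Ali et al. (2023) to examples with different distributions. For one prompt, Theorem 4.1 is close to optimal binary learning (Hanneke, 2016) and to minimum-mass estimation of a truncation set (Kontonis et al., 2019). The extension needed here controls a sum of errors with a different unknown normalizer at each prompt. Training repeatedly until a sample avoids all corruptions goes back to Kearns & Li (1993). Logarithms caused by wrong hypotheses surviving by chance are familiar for consistent learners (Auer & Ortner, 2007). Our construction forces this effect on all learners and tracks its dependence on $k$, $m$ and $p$.

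## B Proofs and Technical Details

We first prove the propositions of Sec. 2. The following three parts establish the upper bound, and the last establishes the lower bound.

### B.1 APEX and Projection Learners

*Proof of Proposition 2.1.* Let $p_x=\mu_x(h^\star(x))$. The loss on a correct response is convex in $\log v$. Its slope at the target value $v=1/p_x$ is $-\kappa$ for some $\kappa\in(0,1]$. Its excess over the target loss is therefore at least $-\kappa\log(p_xv)$.

On an incorrect response the target loss is zero. Since $\beta,\kappa\le1$, $c\ge-1$ and $B\ge1$,

$$
(1+e^cv^\beta)^{-1/\kappa}\le\big(1+\min\{1,v\}/e\big)^{-1}\le1-\frac{v}{4B}.
$$

A minimizer $\hat v$ has nonpositive total excess loss. Hence

$$
\prod_{y\text{ correct}}p_x\hat v(y)\prod_{y\text{ incorrect}}\Big(1-\frac{\hat v(y)}{4B}\Big)\ge1.
$$

A net element $v$ within $1/N$ of $\hat v$ then satisfies $F(v)\ge1$, where

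$$
F(v)=\prod_{y\text{ correct}}\Big(p_xv(y)+\frac1N\Big)\prod_{y\text{ incorrect}}\Big(1-\frac{v(y)}{4B}+\frac1N\Big).
$$

Consider a fixed $v$ with accuracy gap $g$. The mean of $p_xv$ on a correct response is $1-g$, and the mean of $v$ on an incorrect response is $g/(1-p_x)\ge g$. With $N_B=k+m/(4B)$, independence gives $\mathbb EF(v)\le e^{1-gN_B}$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ every net element with $F(v)\ge1$ has $g\le(d_{\rm eff}+L+1)/N_B$. Passing back to $\hat v$ adds at most $1/N\le1/N_B$. ∎

*Proof of Proposition 2.2.* Take $\mathcal X=[4n]$. There is a response $*$ and a response $y_S$ for each $2n$-subset $S\subset\mathcal X$. The reference is uniform and $p=1/|\mathcal Y|$. Let $h_S(x)=\{*\}$ for $x\in S$, and $h_S(x)=\{*,y_S\}$ otherwise. Every pair $(x,y)$ is accepted either by all verifiers or by at most one, so the VC dimension is one.

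Choose $S$ uniformly, with $h^\star=h_S$ and $\mathcal D$ uniform on $S$. The law of the logged responses does not depend on $S$. Given the data, $S$ is thus uniform among the sets containing the observed prompts. Each prompt belongs to $S$ with conditional probability at least $1/3$.

The projection of $h_{S'}$ has gap $|S\setminus S'|/(4n)$. There are $2n$ prompts outside $S'$, so the expected gap is at least $1/6$. ∎

### B.2 First-Hit Prediction

*Proof of Lemma 3.1.* Fix $s$ distinct streams, and let $V\subseteq[T+1]^s$ be their set of label vectors under $\mathcal H$.

*Step 1: Functions of at most $d$ coordinates span $\mathbb R^V$.* Let $\omega$ be a signed measure on $V$ that annihilates all such functions. We show that $\omega=0$.

Arrange the labels in a binary tree with root $I_1$, where $I_t=\{t,\dots,T+1\}$. For $t\le T$, the children of $I_t$ are $\{t\}$ and $I_{t+1}$. They correspond to accepting and rejecting the $t$th response. A *box* is a product of $s$ tree nodes. We prove that every box has measure zero by induction on the sum of the depths of its factors.

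A box with at most $d$ non-root factors has measure zero by assumption. Otherwise, choose $d+1$ non-root factors. Keeping each one or replacing it by its sibling gives $2^{d+1}$ boxes. If two of these differ in one factor, their union is a box of smaller total depth, so their measures are opposite. All the measures therefore have the same absolute value.

If all these boxes met $V$, then $\mathcal H$ would shatter the $d+1$ prompt-response pairs tested at the parent nodes. So one box misses $V$, and all have measure zero. Singletons are boxes, which gives $\omega=0$.

*Step 2: Assigning predictions.* A *fiber* consists of a coordinate $i$ and a labeling of the other coordinates. Each $v\in V$ lies in $s$ fibers.

For $W\subseteq V$, Step 1 gives a basis of $\mathbb R^W$ whose members each use at most $d$ coordinates. The members that do not use coordinate $i$ are linearly independent and constant on fibers in direction $i$. Their number is thus at most the number of such fibers meeting $W$. Summing over $i$ shows that at least $(s-d)|W|$ fibers meet $W$.

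By Hall's theorem, we can assign to each $v$ at least $s-d$ of its fibers, with no fiber assigned twice. Fix such an assignment for every finite set of streams.

If the test stream occurs in the training list, copy its label. Otherwise, use the assignment for the training streams together with the test stream. The training labels specify a fiber, and we predict according to the vector to which it is assigned. If the fiber is unassigned, or no verifier explains the training labels, predict $1$.

Repeated streams cause no leave-one-out mistakes. Any other mistake corresponds to a fiber of the true vector that is not assigned to it. There are at most $d$ of these. ∎

**Lemma B.1 (Held-Out Error).** *Let $Z_1,\dots,Z_M$, with $M\ge4$, be independent streams with laws $\nu_1,\dots,\nu_M$, labeled by $h^\star$. Define*

$$
e_s(S)=\Pr_{z\sim\nu_s}[f_S(z)\ne\tau_{h^\star}(z)],\qquad
\Phi=\mathbb E_{S\sim\mathsf S_M}\sum_{s\notin S}e_s(S).
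$$

*For $u>0$, we have $\Phi\le32(d+u)$ with probability at least $1-e^{-u}$. If the laws are identical, $\operatorname{Vote}$ has error at most $128(d+u)/M$ on this event.*

*Proof.* Let $\sigma$ be an independent uniform permutation of $[M]$, and put $S_t=\{\sigma(1),\dots,\sigma(t)\}$. For $r\le t<2r$, let $\xi_t$ indicate that $f_{S_t}$ errs on $Z_{\sigma(t+1)}$. Set

$$
X=\sum_t\xi_t,\qquad a_t=\frac1{M-t}\sum_{s\notin S_t}e_s(S_t),\qquad A=\sum_ta_t.
$$

Condition on all streams and on $\sigma(t+2),\dots,\sigma(M)$. This determines every $\xi_{t'}$ with $t'>t$ and leaves $\sigma(t+1)$ uniform in $S_{t+1}$. By Lemma 3.1, the conditional mean of $\xi_t$ is at most $d/r$. Iterating gives $\mathbb E2^X\le(1+d/r)^r\le e^d$.

Now condition instead on the first $t$ indices and their streams. This determines the earlier indicators, and $\xi_t$ has conditional mean $a_t$. Since $1-a_t/2\le e^{-a_t/2}$, iterating gives $\mathbb E[2^{-X}e^{A/2}]\le1$.

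Cauchy–Schwarz yields $\mathbb Ee^{A/4}\le e^{d/2}$. Also,

$$
\mathbb E[A\mid Z_1,\dots,Z_M]\ge r\Phi/M\ge\Phi/8.
$$

Jensen's inequality gives $\mathbb Ee^{\Phi/32}\le e^{d/2}$, and Markov's inequality proves the first claim.

For identical laws, the average error of $f_S$ is at most $2\Phi/M$ because $|S|<M/2$. Whenever the vote is wrong, at least half of the voting weight is wrong. Its error is therefore at most $4\Phi/M$. ∎

### B.3 Recovery on Logged Prompts

*Proof of Theorem 4.1(a).* If $nN<4$, then $n=1$ and $k\le2$, so the bound exceeds one. Otherwise, apply Lemma B.1 to the $M=nN$ logged responses. They are independent because the prompts are fixed.

Write

$$
\alpha_i=\mu_{x_i}(\hat A_i^c\mid h^\star(x_i)),\qquad
\alpha_i'=\mu_{x_i}(\hat A_i\mid h^\star(x_i)^c).
$$

Since $|S|\le M/2-1$, any two indices are both outside $S\sim\mathsf S_M$ with probability at least $1/4$. Conditioning on this event costs a factor of at most four. Thresholding at $1/2$ costs a factor of at most two. Thus

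$$
\alpha_i\le\frac8k\sum_{a\text{ correct in group }i}\mathbb E_{S\sim\mathsf S_M}\big[\mathbf 1\{a\notin S\}\,e_a(S)\big].
$$

The same bound holds for $\alpha_i'$ with $m$ and the incorrect indices. Summing gives $\sum_i(k\alpha_i+m\alpha_i')\le8\Phi$.

Finally, $J_i\le\alpha_i+\alpha_i'/p$, and $\Phi\le32(d+L)$ with probability at least $1-\delta$. ∎

*Proof of Theorem 4.1(b).* Each $h\in\mathcal V$ accepts a logged response at every $x_i$, so the denominators in $\operatorname{miss}$ are positive. We claim that, with probability at least $1-\delta$,

$$
\sup_{h'\in\mathcal V}\operatorname{miss}(h^\star,h')\le\Gamma/k. \tag{4}
$$

We use double sampling (Blumer et al., 1989). Draw an independent copy of each of the $nk$ correct responses. If (4) fails, choose a witness $h'$. The number of copies it rejects has mean $\lambda>\Gamma\ge8$ and variance at most $\lambda$. By Chebyshev's inequality, this number is at least $\Gamma/2$ with probability at least $1/2$.

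Independently swapping each response with its copy preserves the joint law. By Sauer's lemma, there are at most $(e+2enk/d)^d$ labelings of the doubled sample. For each, the probability that the swaps leave no rejected original and at least $\Gamma/2$ rejected copies is at most $2^{-\Gamma/2}$. Hence (4) fails with probability at most

$$
2(e+2enk/d)^d\,2^{-\Gamma/2}\le\delta.
$$

On (4), $h^\star$ is a feasible choice, so $\hat h$ exists. Its definition gives $\operatorname{miss}(\hat h,h^\star)\le\Gamma/k$. Therefore

$$
\sum_iJ_i\le\operatorname{miss}(h^\star,\hat h)+\operatorname{miss}(\hat h,h^\star)\le2\Gamma/k.\qquad∎
$$

### B.4 Transfer and the Upper Bound

*Proof of Theorem 4.2.* If $n_0<\max\{4,b\}$, then $n\lesssim\Delta+L$ and the claim is trivial. Assume otherwise.

The streams $z_i$ are independent with a common law: a prompt from $\mathcal D$ followed by $T$ reference draws. Let $\operatorname{err}(g)$ be the probability that $g\ne\tau_{h^\star}$ under this law.

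*Step 1: Few labels are wrong.* Consider either part of the log, and condition on its groups and estimated sets. The label of $z_i$ is wrong only if the first response in $\hat A_i\cup h^\star(x_i)$ lies in the symmetric difference. These events are independent and have probabilities at most $J_i$.

When $\sum_iJ_i\le\Delta$, the number $K$ of wrong labels satisfies $\mathbb E2^K\le e^\Delta$. Thus $\Pr[K>b]\le e^\Delta2^{-b}\le\delta$. Except with probability $4\delta$, each part has at most $b$ wrong labels.

*Step 2: One candidate is accurate.* Since $b\le n_0$, a uniform $n_0$-subset of the pool avoids any given set of at most $b$ indices with probability at least

$$
\prod_{j=0}^{b-1}\frac{2n_0-j}{3n_0-j}\ge2^{-b}.
$$

Except with further probability $\exp(-R2^{-b})\le\delta$, one of the $R$ subsets contains no wrong label.

Put $u=\log R+L$, so $u\le b+2L$. For the analysis, also train $\operatorname{Vote}$ on each subset with its *true* labels. Each subset is an i.i.d. sample. By Lemma B.1 and a union bound, except with probability $\delta$ all these predictors have error at most $128(d+u)/n_0$.

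On a subset without wrong labels, the actual candidate equals the one trained with true labels. Call its index $j_0$.

*Step 3: Validation finds an accurate candidate.* The set estimator was run separately on the two parts, so the candidates $g_1,\dots,g_R$ are independent of the validation streams. Condition on the candidates.

The number $X_j$ of mistakes of $g_j$ against the true validation labels is binomial with mean $\lambda_j=n_0\operatorname{err}(g_j)$. We have $\mathbb E2^{X_j}\le e^{\lambda_j}$ and $\mathbb E2^{-X_j}\le e^{-\lambda_j/2}$. Except with probability $2\delta$, all $j$ therefore satisfy

$$
X_j\le2\lambda_j+2u,\qquad \lambda_j\le2X_j+2u.
$$

The observed mistake counts differ from the $X_j$ by at most $b$. The selected index $\hat\jmath$ thus has $X_{\hat\jmath}\le X_{j_0}+2b$, and

$$
n_0\operatorname{err}(\hat g)\le4\lambda_{j_0}+6u+4b\lesssim d+\Delta+L.
$$

*Step 4: From indices to responses.* Extend the test stream to infinite length. Its first correct response has law $\pi^\star(\cdot\mid x)$. FIRST returns this response unless $\hat g$ errs or the first $T$ responses are all incorrect. This coupling gives

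$$
\operatorname{TV}(\hat\pi)\le\operatorname{err}(\hat g)+(1-p)^T\le\operatorname{err}(\hat g)+1/n.
$$

The failure probabilities sum to at most $8\delta$. ∎

*Proof of Theorem 4.3(a).* Both bounds in Theorem 4.1 are nondecreasing in $n$, so they apply to every shorter list. Since $\log(e+2enk/d)\le\Lambda+2k$, the smaller of them satisfies

$$
\Delta\lesssim d+L+\min\left\{\frac{d\Lambda}{k},\ \frac{d+L}{mp}\right\}.
$$

Use the corresponding estimator in Theorem 4.2, with $\delta/8$ in place of $\delta$ throughout. Total variation is also at most one. ∎

### B.5 The Matching Lower Bound

Both constructions use responses $\{0,1,\bot\}$ with reference probabilities $(p,p,1-2p)$. The response $\bot$ is always incorrect. We draw the verifier at random, so a lower bound on the average failure probability holds for some fixed verifier. We repeatedly use the following fact:

$$
G\in[0,1],\quad \mathbb EG\ge a\quad\Longrightarrow\quad\Pr[G>a/2]\ge a/2. \tag{5}
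$$

The first construction is the classical one of Blumer et al. (1989) and Ehrenfeucht et al. (1989).

**Lemma B.2 (Unseen Prompts).** *Under the conditions of Theorem 4.3(b), $\mathcal E\gtrsim\min\{1,(d+L)/n\}$.*

*Proof.* Take $d$ prompts. At each, choose the unique correct response independently and uniformly from $\{0,1\}$. This class has $2^d$ members, so its VC dimension is at most $d$.

Spread mass $w$ uniformly over $d-1$ prompts and put the rest on the last. Let $G$ be the learner's average error on the first $d-1$ prompts, so that $\operatorname{gap}\ge wG$. Given the data, the expected error at an unseen prompt is at least $1/2$.

For $w=\min\{1,(d-1)/(2n)\}$, each of these prompts is unseen with probability at least $1/2$. By (5), $\Pr[G>1/8]\ge1/8>\delta$.

For $w=\min\{1/2,L/(4n)\}$, all of them are unseen with probability at least $e^{-2nw}\ge\sqrt\delta$. Applying (5) conditionally gives $\Pr[G>1/4]\ge\sqrt\delta/4>\delta$. The larger of the two bounds proves the claim. ∎

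The second construction hides a line on which one of two usually correct responses becomes incorrect.

Let $d_0=\lfloor d/2\rfloor$, and let $Q\ge4$ be a power of two. Prompts are uniform on $[d_0]\times\mathbb F_Q^2$, which we view as $d_0$ planes. Color half of the slopes $0$ and the other half $1$. Let $\chi(\ell)$ be the color of a nonvertical line $\ell$. There are $Q^2$ such lines, and each point lies on $Q/2$ lines of each color.

A verifier marks one nonvertical line $\ell_j$ in each plane and sets

$$
h(j,z)=\begin{cases}\{\chi(\ell_j)\},&z\in\ell_j,\\ \{0,1\},&z\notin\ell_j.\end{cases}
$$

Every verifier is admissible. Within a plane, the rejected pairs not involving $\bot$ form the set $\ell_j\times\{1-\chi(\ell_j)\}$. Two distinct sets of this form share at most one pair. Shattering three pairs would require two such sets to share two pairs. The VC dimension is therefore at most $2d_0\le d$.

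Choose the lines independently and uniformly. Let $G\in[0,1]$ be the learner's average error on marked prompts. These have total mass $1/Q$, so $\operatorname{gap}\ge G/Q$. Define

$$
t=\frac{n}{d_0Q},\qquad \gamma=\Big(1-\frac p{1-p}\Big)^m\ge e^{-3mp}.
$$

Here $t$ is the expected number of logged prompts on a line. The quantity $\gamma$ is the probability that all incorrect responses in a marked group equal $\bot$. The inequality uses $p\le1/3$.

**Lemma B.3 (Hidden Lines).** *If $Q\ge64\cdot2^{8kt}$, every learner has $\mathbb EG\ge\gamma^{8t}/64$.*

*Proof.* Fix a plane $j$. Condition on the logged prompts and on the lines in the other planes. Let $n_\ell$ count the logged prompts of plane $j$ on $\ell$, with multiplicity.

Let $P_\ell$ be the law of the responses when $\ell_j=\ell$. Let $P_0$ be their law when plane $j$ has no marked line. Under $P_0$, the correct responses in that plane are uniform on $\{0,1\}$, and the incorrect responses equal $\bot$. Hence $P_\ell\ge\gamma^{n_\ell}U_\ell P_0$ as measures, where

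$$
U_\ell=2^{kn_\ell}\,\mathbf 1\{\text{all logged correct responses on }\ell\text{ equal }\chi(\ell)\}.
$$

For a point $z$ and color $a$, put

$$
W_{z,a}=\sum_{\ell\ni z,\ \chi(\ell)=a}\gamma^{n_\ell}U_\ell.
$$

The conditional expected average error on the marked line of plane $j$ is at least

$$
\frac1{Q^3}\sum_z\mathbb E_0\sum_{a\in\{0,1\}}\big(1-\hat\pi(a\mid j,z)\big)W_{z,a}
\ \ge\ \frac1{Q^3}\sum_z\mathbb E_0\min\{W_{z,0},W_{z,1}\}. \tag{6}
$$

Expectations include the learner's randomness. The inequality uses $\hat\pi(0\mid j,z)+\hat\pi(1\mid j,z)\le1$.

Fix $z$. The prompt $(j,z)$ is logged with probability at most $t/Q\le1/4$. Plane $j$ contains more than $2tQ$ logged prompts with probability at most $1/2$. With probability at least $1/4$, neither event occurs. Condition on such a prompt list.

The lines through $z$ then contain disjoint sets of logged prompts, and at most $Q/4$ of them have $n_\ell>8t$. Select $Q/4$ lines of each color with $n_\ell\le8t$. Under $P_0$, their variables $U_\ell$ are independent, with mean one and variance at most $2^{8kt}\le Q/64$.

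For each color, the sum of the selected $U_\ell$ has mean $Q/4$ and variance at most $Q^2/256$. By Chebyshev's inequality, it is below $Q/8$ with probability at most $1/4$. Both sums are thus at least $Q/8$ with probability at least $1/2$, which gives

$$
\mathbb E_0\min\{W_{z,0},W_{z,1}\}\ge\gamma^{8t}Q/16.
$$

Averaging (6) over prompt lists and summing over the $Q^2$ points gives $\gamma^{8t}/64$. Averaging over planes completes the proof. ∎

*Proof of Theorem 4.3(b).* Part (a) gives the upper bound. If $n<d$, Lemma B.2 already gives a constant lower bound. Assume $n\ge d$, and put

$$
\zeta=\min\left\{\frac\Lambda k,\ \frac{1+L/d}{mp}\right\}.
$$

By Lemma B.2, it remains to prove $\mathcal E\gtrsim d\zeta/n$. Choose a power of two $Q$ with

$$
\frac{4000\,n}{d_0\zeta}\le Q<\frac{8000\,n}{d_0\zeta}.
$$

Then $t\le\zeta/4000$. Since $\zeta\le\Lambda\le2\sqrt{n/d}$, we have $Q\ge2000\sqrt{n/d}$. Also, $2^{8kt}\le e^{\Lambda/2}\le2\sqrt{n/d}$. Thus Lemma B.3 applies.

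*Case $L\le d$.* Here $tmp\le1/2000$, so $\gamma^{8t}\ge e^{-24tmp}\ge1/e$ and $\mathbb EG\ge1/200$. By (5),

$$
\Pr[G>1/400]\ge1/400>\delta.
$$

*Case $L>d$.* Here $d_0tmp\le L/2000$. Modify the learner by replacing all its incorrect responses with $\bot$, and let $G'$ be the resulting average error on marked prompts. The modified learner uses only prompts and correct responses. Lemma B.3 with $m=0$, followed by (5), gives $\Pr[G'>1/128]\ge1/128$.

The number $K$ of marked logged prompts has mean $d_0t$. By Markov's inequality,

$$
\Pr[G'>1/128,\ K\le256d_0t]\ge1/256.
$$

Condition on the lines, prompts, correct responses and learner randomness. With probability $\gamma^K$, the actual incorrect responses all equal $\bot$, in which case $G=G'$. Therefore

$$
\Pr[G>1/128]\ge\frac{e^{-768d_0tmp}}{256}\ge\frac{\sqrt\delta}{256}>\delta,
$$

where the last step uses $\delta\le10^{-5}$.

In both cases, the gap exceeds $1/(400Q)\gtrsim d\zeta/n$ with probability greater than $\delta$. ∎

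*Proof of Corollary 4.4.* At the stated confidence, $d+L\asymp d$. Moreover,

$$
\min\{\Lambda/k,\,1/(mp)\}\asymp\frac1{k/\Lambda+mp}.
$$

For $n\ge d$, the quantity $d\Lambda/n$ is bounded by a constant, so the minimum with one in Theorem 4.3 can be dropped. The remaining statements follow from the resulting formula. ∎
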